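# How the Error of Average Cost TD(λ) Depends on λ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We fix a Markov chain and a set of basis functions, and ask which functions of λ can occur as the worst-case bias of average cost TD(λ), or as the "mixing factor" in the error bound of Tsitsiklis and Van Roy. Unless it vanishes identically, each quantity has an inverse square that is concave in $((1+\lambda)/(1-\lambda))^2$. We prove a matching converse, which determines the possible curves up to uniform approximation, and we do the same for reversible chains. It follows that raising λ never increases the worst-case bias of a given chain and basis, in any norm. We also show that geometric weighting is the only way of averaging multistep returns that never has a larger worst-case bias than TD(0).

## 1 Introduction

The TD(λ) algorithm of Sutton (1988) fits a linear combination of basis functions to the expected future costs of a Markov chain. Its parameter λ sets how long a visited state continues to influence the updates. When the basis cannot represent the target exactly, λ also affects the limit of the algorithm.

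For average cost problems, Tsitsiklis and Van Roy (1997) proved that the error of this limit is at most $1/\sqrt{1-\alpha_\lambda^2}$ times the smallest error that the basis allows. The mixing factor $\alpha_\lambda$ depends on both the chain and the basis. They showed that it vanishes as λ tends to one. They also remarked, without proof, that it generally decreases with λ, and they cautioned that the behavior of a bound only suggests that of the error.

Later work identified the best constant for each separate value of λ. Yu and Bertsekas (2010) obtained a bound that is attained by a worst-case cost function, and Scherrer (2010) expressed it as the norm of an oblique projection. Mou, Pananjady, and Wainwright (2020) gave statistical lower bounds for approximation factors of this kind. Bertsekas (2015) describes the growth of bias as λ decreases as a tendency suggested by bounds and experiments. We know of no general result comparing the best constants, or the mixing factors, at two values of $\lambda\in[0,1)$ for the same chain and basis.

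We ask for the entire dependence: *which curves can these two quantities trace as λ varies?* Our results are these:

1. Both curves obey a concavity law, and every curve obeying that law is a uniform limit of curves of finite chains. A stronger law plays the same role for reversible chains.

2. The worst-case bias and the mixing factor are each strictly decreasing or identically zero. The set of possible biases shrinks as λ grows, at a rate that we bound sharply. For a single cost function, in contrast, the bias can follow an essentially arbitrary curve.

3. We determine exactly when one weighting of multistep returns is at least as accurate as another for all chains and bases. The weightings that are at least as accurate as TD(0) are precisely those of TD(λ).

General weightings have been studied by Duan and Wainwright (2022), who analyze statistical error, and by Daley, Machado, and White (2024), who analyze contraction and variance. Neither gives the ordering in the third result.

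Several of our tools have earlier sources. The connection between TD(λ) and resolvents is developed by Bertsekas (2016). Lemma 3 adapts Gustafson's min-max theorem (see Gustafson and Rao, 1997). The reversible case uses a concavity property known from smoothing splines (Reinsch, 1971).

Section 2 defines the two curves, and Section 3 characterizes them. Section 4 draws consequences for approximation error. Section 5 treats general weightings, and Section 6 discusses extensions and limitations.

## 2 Bias and the Mixing Factor

Let $P$ be the transition matrix of a Markov chain $i_0,i_1,\ldots$ on $\{1,\ldots,n\}$. Let $\phi_1,\ldots,\phi_K\in\Re^n$ be basis functions, with $K\ge1$, and let $e$ be the vector of ones.

**Assumption 1** *The chain is irreducible and aperiodic.*

**Assumption 2** *The vectors $e,\phi_1,\ldots,\phi_K$ are linearly independent.*

Let $\pi$ be the invariant distribution. For functions of the state, norms, orthogonality, and adjoints (marked by a star) refer to the inner product $\langle x,y\rangle=\sum_i\pi(i)x(i)y(i)$. The chain is reversible if $P=P^*$. Auxiliary spaces $\Re^d$ carry the Euclidean norm, and a prime denotes transposition.

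Additive constants play no role in differential costs, so we work in
$$H=\{x\in\Re^n\mid \pi'x=0\},$$
and regard all operators as acting on $H$. There we have $\|P\|\le1$, and $P^t\to0$ geometrically. Let $V\subset H$ be the span of the centered functions $\phi_k-(\pi'\phi_k)e$. Let $\Pi$ be the orthogonal projection onto $V$, and let $W$ be the orthogonal complement of $V$ in $H$.

A cost function $g$ has average cost $\mu^*=\pi'g$ and differential cost function
$$J^*=\sum_{t=0}^\infty P^t(g-\mu^*e)\in H.$$
Every $J\in H$ arises in this way, from $g=(I-P)J$.

Writing $\phi(i)=(\phi_1(i),\ldots,\phi_K(i))'$, average cost TD(λ) performs the updates
$$\mu_{t+1}=\mu_t+c\gamma_t\big(g(i_t)-\mu_t\big),$$
$$r_{t+1}=r_t+\gamma_t\big(g(i_t)-\mu_t+r_t'\phi(i_{t+1})-r_t'\phi(i_t)\big)\sum_{k=0}^t\lambda^{t-k}\phi(i_k).$$
Here $\lambda\in[0,1)$, $c>0$, and the step sizes are positive and deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Define
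$$L_\lambda=I-(1-\lambda)\sum_{m=0}^\infty\lambda^mP^{m+1}=(I-P)(I-\lambda P)^{-1}.$$

We use the following result of Tsitsiklis and Van Roy (1997, Theorem 1 and Section 4.3). Under Assumptions 1 and 2, the centered version of $\sum_k r_t(k)\phi_k$ converges with probability 1 to the unique $J_\lambda\in V$ satisfying
$$\Pi L_\lambda(J^*-J_\lambda)=0. \tag{1}$$

The error of this limit has two orthogonal parts,
$$w=J^*-\Pi J^*\in W,\qquad b_\lambda=J_\lambda-\Pi J^*\in V.$$
The first is unavoidable, and the second is the *bias*. We define the set of possible biases and the worst-case bias by
$$\mathcal B_\lambda=\{b_\lambda\mid g \text{ is a cost function with }\|w\|\le1\},\qquad \kappa_\lambda=\max_{b\in\mathcal B_\lambda}\|b\|.$$
Thus
$$\|J_\lambda-J^*\|\le\sqrt{1+\kappa_\lambda^2}\;\|J^*-\Pi J^*\|$$
for every $g$, and no smaller constant works for the given chain and basis.

The mixing factor is
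$$\alpha_\lambda=\inf_{\delta>0}\|\Pi(I-\delta L_\lambda)\|.$$
Theorem 3 of Tsitsiklis and Van Roy (1997) gives $\alpha_\lambda<1$ and $\kappa_\lambda\le\bar\kappa_\lambda$, where
$$\bar\kappa_\lambda=\frac{\alpha_\lambda}{\sqrt{1-\alpha_\lambda^2}}.$$
The curves that we study are $\lambda\mapsto\kappa_\lambda$ and $\lambda\mapsto\bar\kappa_\lambda$.

## 3 Concavity Result

Throughout, we use the variable
$$s=\frac{1+\lambda}{1-\lambda},$$
which ranges over $[1,\infty)$. For $p\in\{1,2\}$, let $\mathcal C_p$ consist of the zero function on $[0,1)$ and all positive functions $f$ that satisfy
$$\frac1{f(\lambda)^p}=F(s^p)$$
for some positive, concave, unbounded function $F$ on $(0,\infty)$. Such an $F$ is strictly increasing, so each nonzero member of $\mathcal C_p$ decreases strictly to zero.

**Theorem 1** *Under Assumptions 1 and 2:*

*(a) The curves $\kappa$ and $\bar\kappa$ belong to $\mathcal C_2$. So does $\lambda\mapsto\max_{b\in\mathcal B_\lambda}|b|$, for every seminorm $|\cdot|$ on $V$.*

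*(b) If the chain is reversible, all of these curves belong to $\mathcal C_1$.*

*Conversely:*

*(c) For every $f\in\mathcal C_2$ and $\epsilon>0$, there are a chain and a basis satisfying Assumptions 1 and 2 for which*
$$|\kappa_\lambda-f(\lambda)|\le\epsilon\quad\text{and}\quad|\bar\kappa_\lambda-f(\lambda)|\le\epsilon,\qquad\text{for all }\lambda\in[0,1).$$
*For every $f\in\mathcal C_1$, the same holds with a reversible chain.*

Concavity says that if raising λ has helped little so far, it cannot help much soon afterwards. For example, suppose that $\kappa_{0.5}\ge0.99\,\kappa_0$. Comparing $s=1,3,19$ gives $\kappa_{0.9}\ge0.72\,\kappa_0$, and $\kappa_{0.9}\ge0.91\,\kappa_0$ for a reversible chain. By part (c), both constants are best possible up to rounding.

### 3.1 Preview of Proof

The usual way of solving Equation (1) inverts a $K\times K$ matrix whose dependence on λ is hard to follow. We parameterize the solution by its residual in $W$ instead. The inverse of $L_\lambda$ is proportional to $sI+A$, where $A$ does not depend on λ. Since $sI$ maps $W$ into itself, the bias associated with a given residual does not depend on λ either. All of the dependence is then carried by a quadratic polynomial in $s$ with nonnegative coefficients.

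Subsection 3.2 establishes this representation and reduces the mixing factor to the case of one basis function. Subsection 3.3 shows that any matrix with positive definite symmetric part occurs as a block of $A$ for some finite chain. This supplies the examples for the converse in Subsection 3.4.

### 3.2 Preliminaries

Define
$$A=(I+P)(I-P)^{-1}=I+2\sum_{t=1}^\infty P^t,\qquad \tau=\Big\|\Pi\sum_{t=1}^\infty P^t\Big\|.$$
The scalar $\tau$ is a mixing time as seen through the basis functions.

**Lemma 1** *We have $\langle x,Ax\rangle\ge0$ for all $x\in H$, and*
$$L_\lambda=(s+1)(sI+A)^{-1}.$$
*In particular, $\langle x,L_\lambda x\rangle>0$ for $x\ne0$.*

**Proof:** If $x=(I-P)y$, then $\langle x,Ax\rangle=\|y\|^2-\|Py\|^2\ge0$. Next,
$$sI+A=\frac{(1+\lambda)(I-P)+(1-\lambda)(I+P)}{1-\lambda}(I-P)^{-1}=\frac{2}{1-\lambda}L_\lambda^{-1},$$
and $2/(1-\lambda)=s+1$. Finally, if $x=(sI+A)y\neq0$, then $\langle x,L_\lambda x\rangle\ge(s+1)s\|y\|^2>0$. **q.e.d.**

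Let $M:W\to W$ and $N:W\to V$ be given by
$$Mu=(I-\Pi)Au,\qquad Nu=\Pi Au.$$
For $u\in W$ and $s>0$, we have
$$\|(sI+M)u\|^2=s^2\|u\|^2+2s\langle u,Au\rangle+\|Mu\|^2. \tag{2}$$
All three coefficients are nonnegative. Hence $sI+M$ is invertible, and $\|(sI+M)^{-1}\|\le1/s$. Since $Nu=\Pi(A-I)u$, we also have $\|N\|\le2\tau$.

**Lemma 2** *The bias is $b_\lambda=-N(sI+M)^{-1}w$. Consequently,*
$$\mathcal B_\lambda=\{Nu\mid u\in W,\ \|(sI+M)u\|\le1\}.$$

**Proof:** By Lemma 1, Equation (1) says that $J^*-J_\lambda=(sI+A)u$ for some $u\in W$. The left side equals $w-b_\lambda$. Taking components in $W$ and $V$ gives $w=(sI+M)u$ and $b_\lambda=-Nu$. The second claim follows because every $w\in W$ occurs. **q.e.d.**

For a unit vector $v\in H$, let $\kappa_\lambda(v)$ be the worst-case bias when $v$ is the only basis function. In that case, with $y=L_\lambda^*v$, Equation (1) gives the bias $v\langle y,w\rangle/\langle y,v\rangle$. Maximizing over $w\perp v$ with $\|w\|\le1$ yields
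$$\kappa_\lambda(v)=\frac{\|y-\langle y,v\rangle v\|}{\langle y,v\rangle}. \tag{3}$$
This expression is unchanged if $y$ is multiplied by a positive scalar.

The next lemma gives the mixing factor an exact meaning: it measures the worst single basis function in $V$.

**Lemma 3** *We have $\bar\kappa_\lambda=\max\{\kappa_\lambda(v)\mid v\in V,\ \|v\|=1\}$.*

**Proof:** For unit vectors $v\in V$, let $Q(\delta,v)=\|v-\delta L_\lambda^*v\|^2$. Taking adjoints in the definition of $\alpha_\lambda$ gives
$$\alpha_\lambda^2=\inf_{\delta>0}\max_vQ(\delta,v).$$
On the other hand, Lemma 1 and Equation (3) give
$$\min_{\delta>0}Q(\delta,v)=1-\frac{\langle v,L_\lambda^*v\rangle^2}{\|L_\lambda^*v\|^2}=\frac{\kappa_\lambda(v)^2}{1+\kappa_\lambda(v)^2}.$$
This is at most $\alpha_\lambda^2$ for every $v$, so it suffices to find one $v$ for which equality holds.

The function $\max_vQ(\delta,v)$ equals one at $\delta=0$, is less than one for small positive $\delta$, and tends to infinity with $\delta$. It therefore attains its minimum at some $\delta^*>0$. Since $Q(\delta^*,\cdot)$ is a quadratic form, its maximizers form the unit sphere of a subspace of $V$.

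By Danskin's formula, the right and left derivatives of $\max_vQ$ at $\delta^*$ are the largest and smallest values of $\partial_\delta Q(\delta^*,v)$ on this sphere. The former is nonnegative and the latter is nonpositive. The sphere is connected once $v$ and $-v$ are identified, so some maximizer $v$ has $\partial_\delta Q(\delta^*,v)=0$. By convexity in $\delta$, this $v$ satisfies $\min_\delta Q(\delta,v)=Q(\delta^*,v)=\alpha_\lambda^2$. **q.e.d.**

### 3.3 A Result on Realizing Matrices by Markov Chains

A Gaussian autoregression acts on linear functions by a prescribed contraction. We need an exact finite-state analogue of this familiar fact.

**Lemma 4** *Let $C$ be a real $d\times d$ matrix with $d\ge2$ and $\|C\|<1$. There are a finite chain with positive transition probabilities and a linear isometry $U:\Re^d\to H$ such that*
$$PU=UC,\qquad P^*U=UC'.$$
*If $C$ is symmetric, the chain can be taken to be reversible.*

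**Proof:** Let $\sigma$ be the uniform distribution on the unit sphere of $\Re^d$. Let $k(x,y)=c_m(1+x'y)^m$, where $c_m$ makes $\int k(x,y)\,d\sigma(y)=1$. By rotational symmetry,
$$\int k(x,y)\,y\,d\sigma(y)=\rho_mx$$
for a scalar $\rho_m$. As $m$ grows, $k(x,\cdot)$ concentrates at $x$, so $\rho_m\to1$. Fix $m\ge1$ with $\rho_m>\|C\|$.

The singular value decomposition shows that every matrix of norm at most one is a convex combination of orthogonal matrices. We can therefore write $C=\rho_m\sum_l\theta_lO_l$, a finite sum with $O_l$ orthogonal, $\theta_l\ge0$, and $\sum_l\theta_l<1$. Let
$$q(x,y)=1-\sum_l\theta_l+\sum_l\theta_l\,k(x,O_ly).$$
This polynomial is positive on the sphere and has degree at most $m$ in each argument. It integrates to one in either argument, and
$$\int q(x,y)\,y\,d\sigma(y)=C'x,\qquad\int q(x,y)\,x\,d\sigma(x)=Cy. \tag{4}$$
If $C=C'$, we replace $q$ by $(q(x,y)+q(y,x))/2$, which preserves these properties.

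There are finitely many points $x_i$ on the sphere and weights $\pi(i)>0$ that integrate every polynomial of degree at most $m+1$ exactly. Indeed, the vector of moments of $\sigma$ lies in the convex hull of the compact set of moment vectors of point masses, and Carathéodory's theorem applies. (This is the standard argument for Tchakaloff's cubature theorem.) Set
$$p_{ij}=q(x_i,x_j)\pi(j),\qquad (Ua)(i)=\sqrt d\;a'x_i.$$
Exactness shows that $P$ is stochastic with invariant distribution $\pi$, and that $U$ is an isometry into $H$. It also turns Equation (4) into the two required identities. If $q$ is symmetric, so is $\pi(i)p_{ij}$, and the chain is reversible. **q.e.d.**

The range of $U$ and its orthogonal complement are both invariant under $P$ and $P^*$. Suppose that $V$ lies in this range. Then the component of $J^*$ in the complement contributes no bias, and $L_\lambda^*v$ stays in the range for $v\in V$. Biases and mixing factors can therefore be computed in $\Re^d$, with $C$ in place of $P$.

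In particular, let $\hat A$ be any matrix with $\hat A+\hat A'$ positive definite. Then $\|(\hat A-I)x\|<\|(\hat A+I)x\|$ for $x\ne0$, so $C=(\hat A-I)(\hat A+I)^{-1}$ has norm less than one. Since $(I+C)(I-C)^{-1}=\hat A$, Lemma 4 provides a chain for which $\hat A$ takes the place of $A$. This chain is reversible if $\hat A$ is symmetric.

### 3.4 Proof of Theorem 1

*Parts (a) and (b).* Fix a seminorm on $V$. By Lemma 2, $\max_{b\in\mathcal B_\lambda}|b|=h(s)$, where
$$h(s)=\max_{w\in W,\ \|w\|\le1}|N(sI+M)^{-1}w|.$$
This formula defines $h$ for all $s>0$. If $|Nu|=0$ for all $u$, then $h$ is zero. Otherwise, $0<h(s)\le c_0/s$ for a constant $c_0$, and we may take $c_0=2\tau$ for the norm $\|\cdot\|$.

Equation (2) gives
$$\frac1{h(\sqrt x)^2}=\inf_{|Nu|=1}\Big(x\|u\|^2+2\sqrt x\,\langle u,Au\rangle+\|Mu\|^2\Big).$$
Each function inside the infimum is concave in $x>0$, because $\langle u,Au\rangle\ge0$. The infimum is therefore concave. It is at least $x/c_0^2$, so it is positive and unbounded. Hence the curve belongs to $\mathcal C_2$.

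Now let the chain be reversible. Then $M$ is self-adjoint, with eigenvalues $\omega_j\ge0$. Write $|b|=\max_{\ell\in\Lambda}\langle\ell,b\rangle$ for a compact symmetric set $\Lambda\subset V$, so that
$$h(s)=\max_{\ell\in\Lambda}\|(sI+M)^{-1}N^*\ell\|.$$
If $N^*\ell\ne0$, let $y_j$ be its coordinates in an orthonormal eigenbasis of $M$, and put $\psi_k(s)=\sum_jy_j^2(s+\omega_j)^{-k}$. The reciprocal of the norm above is $\psi_2^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\frac{d^2}{ds^2}\psi_2^{-1/2}=3\psi_2^{-5/2}\big(\psi_3^2-\psi_2\psi_4\big)\le0.$$
Thus $1/h$ is an infimum of concave functions of $s$. It is at least $s/c_0$, so the curve belongs to $\mathcal C_1$.

To treat $\bar\kappa$, apply these conclusions to each single basis function $v\in V$, with $p=2$ in general and $p=1$ in the reversible case. The value of $\tau$ for $v$ is no larger than that for $V$. Each nonzero curve $\kappa_\lambda(v)$ thus has the form $F_v(s^p)^{-1/p}$, with $F_v$ concave and $F_v(x)\ge x/(2\tau)^p$. By Lemma 3, either $\bar\kappa$ is zero or it is represented by $F=\inf_vF_v$. This function is concave and obeys the same lower bound.

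*Part (c).* The zero curve is obtained from a chain of independent states, for which $L_\lambda=I$. Let $f\in\mathcal C_p$ be nonzero, with associated function $F$.

Every supporting line of $F$ has positive slope and nonnegative intercept. On a compact interval in $(0,\infty)$, the minimum of finitely many such lines approximates $F$ uniformly. After raising the intercepts slightly, we find that $f$ is uniformly approximable on any interval $[0,\bar\lambda]$, $\bar\lambda<1$, by functions
$$\max_{1\le j\le m}\frac{\beta_j}{(s^p+\omega_j^p)^{1/p}},\qquad\beta_j,\omega_j>0. \tag{5}$$
Both $f$ and these functions are positive and decreasing. Choosing $\bar\lambda$ so that $f(\bar\lambda)$ is small therefore makes the approximation uniform on $[0,1)$. It remains to approximate a function of the form (5).

Let $M$ and $N$ be block diagonal matrices with $m$ blocks of size two. The blocks of $N$ are $\beta_jI$. The blocks of $M$ are
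$$\omega_jI\quad\text{if }p=1,\qquad\begin{bmatrix}\eta&\omega_j\\-\omega_j&\eta\end{bmatrix}\quad\text{if }p=2,$$
where $\eta>0$. Put $h(s)=\|N(sI+M)^{-1}\|$. For $p=1$, this equals (5). For $p=2$, it equals
$$\max_j\frac{\beta_j}{\sqrt{(s+\eta)^2+\omega_j^2}},$$
which tends to (5) uniformly in $s\ge1$ as $\eta\to0$. Fix a sufficiently small $\eta$, and let
$$\hat A=\begin{bmatrix}RI&N\\N'&M\end{bmatrix}. \tag{6}$$
For large scalars $R$, the matrix $\hat A+\hat A'$ is positive definite, and $\hat A$ is symmetric when $p=1$. Realize $\hat A$ by a chain as in Subsection 3.3, and let $V$ correspond to the first block of coordinates. Lemma 2 gives $\kappa_\lambda=h(s)$ exactly.

Finally, we compute $\bar\kappa_\lambda$. For a unit vector $(v,0)$ in the first block, we may use
$$(y_1,y_2)=(s+R)(sI+\hat A')^{-1}(v,0)$$
as the vector $y$ in Equation (3). Block elimination gives
$$y_2=-(sI+M')^{-1}N'y_1,\qquad\Big(I-\frac{N(sI+M')^{-1}N'}{s+R}\Big)y_1=v.$$
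Since $\|(sI+M')^{-1}\|\le1$, we have $y_1\to v$ as $R\to\infty$, uniformly in $v$ and $s\ge1$. By Equation (3),
$$\kappa_\lambda(v)\to\|(sI+M')^{-1}N'v\|$$
with the same uniformity. The maximum of the right side over $v$ is $h(s)$. Lemma 3 now shows that $\bar\kappa_\lambda\to h(s)$ uniformly on $[0,1)$. **q.e.d.**

## 4 Consequences for Approximation Error

We first extract monotonicity and an error bound from Theorem 1. We then show that monotonicity fails for individual cost functions, and that it survives when the approximations are constrained to a convex set.

### 4.1 Monotonicity and an Error Bound

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\lambda_1<\lambda_2$ correspond to $s_1<s_2$. Then:*

*(a) $\dfrac{s_1}{s_2}\,\mathcal B_{\lambda_1}\subset\mathcal B_{\lambda_2}\subset\mathcal B_{\lambda_1}$.*

*(b) Each of $\kappa$ and $\alpha$ is either identically zero, or positive and strictly decreasing. In the latter case it satisfies the corresponding inequality*
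$$\frac1{\kappa_{\lambda_2}^2}\ge\frac1{\kappa_{\lambda_1}^2}+\frac{s_2^2-s_1^2}{4\tau^2},\qquad\frac1{\alpha_{\lambda_2}^2}\ge\frac1{\alpha_{\lambda_1}^2}+\frac{s_2^2-s_1^2}{4\tau^2}.$$

**Proof:** By Equation (2),
$$\|(s_1I+M)u\|\le\|(s_2I+M)u\|\le\frac{s_2}{s_1}\|(s_1I+M)u\|.$$
Part (a) follows from Lemma 2.

The proof of Theorem 1 represents each of $\kappa_\lambda^{-2}$ and $\bar\kappa_\lambda^{-2}=\alpha_\lambda^{-2}-1$ as $F(s^2)$, where $F$ is concave and $F(x)\ge x/(4\tau^2)$. Every chord of a concave function on $(0,\infty)$ has slope at least $\lim_{x\to\infty}F(x)/x$. This gives part (b). **q.e.d.**

For example, when $\kappa_0>0$, taking $\lambda_1=0$ yields
$$\frac{1-\lambda}{1+\lambda}\,\kappa_0\;\le\;\kappa_\lambda\;\le\;\left(\frac1{\kappa_0^2}+\frac{\lambda}{(1-\lambda)^2\tau^2}\right)^{-1/2}.$$
The lower bound holds for every chain and basis, however fast the mixing. To reduce the worst-case bias of TD(0) by a factor of 19, one needs $\lambda\ge0.9$.

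Part (a) does not depend on how the bias is measured. It covers the bias at a given state, the bias in the difference between two states, and the maximum norm. Neither of its constants can be improved, even for reversible chains: apply Theorem 1(c) to $f=1/(s+\omega)$, with $\omega$ small or large.

### 4.2 A Single Cost Function

**Theorem 2** *Let $\psi$ be a continuous real function on $[0,1]$ with $\psi(1)=0$, and let $\epsilon>0$. There are a reversible chain satisfying Assumption 1, a single basis function $v\in H$ of unit norm, and a cost function with $\|w\|=1$, such that*
$$\|b_\lambda-\psi(\lambda)v\|\le\epsilon,\qquad\text{for all }\lambda\in[0,1).$$

**Proof:** Consider the uniformly closed span of the functions $1/(s+\omega)$, $\omega>0$, on $[1,\infty)$. By partial fractions, it contains the product of any two distinct such functions. By taking limits, it also contains their squares. It is therefore an algebra, which separates points and vanishes at no point. By the Stone–Weierstrass theorem, it contains every continuous function that vanishes at infinity.

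We can thus approximate $\psi$ within $\epsilon$ by a sum $\sum_{j=1}^m\beta_j/(s+\omega_j)$ with real $\beta_j$. In Equation (6), take
$$M=\operatorname{diag}(\omega_1,\ldots,\omega_m),\qquad N=-\sqrt m\,(\beta_1,\ldots,\beta_m),$$
and $R$ large. Realize this symmetric matrix by a reversible chain, let $v$ correspond to the first coordinate, and let $J^*$ correspond to $(0,1,\ldots,1)/\sqrt m$. Lemma 2 gives $b_\lambda=v\sum_j\beta_j/(s+\omega_j)$. **q.e.d.**

For one cost function, the bias can therefore be nearly zero at $\lambda=0$ and oscillate as often as desired at larger values. Corollary 1 says that all such paths stay within a shrinking family of ellipsoids.

### 4.3 Convex Constraints

Let $\mathcal V\ne H$ be a nonempty closed convex subset of $H$, such as the set of approximations whose weights satisfy a norm constraint. As in Bertsekas (2011), Equation (1) is replaced by the variational inequality
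$$J_\lambda\in\mathcal V,\qquad\langle L_\lambda(J^*-J_\lambda),\,v-J_\lambda\rangle\le0\quad\text{for all }v\in\mathcal V.$$
It has a unique solution because $L_\lambda$ is positive definite.

**Theorem 3** *Under Assumption 1, the ratio*
$$\rho_\lambda=\sup_{J^*\in H\setminus\mathcal V}\frac{\|J_\lambda-J^*\|}{\operatorname{dist}(J^*,\mathcal V)}$$
*is nonincreasing in λ.*

**Proof:** For $v\in\mathcal V$, let $\mathcal N_v$ and $\mathcal T_v$ be the normal and tangent cones at $v$, taken in $H$. By Lemma 1, $J_\lambda=v$ if and only if
$$J^*=v+x,\qquad x=(sI+A)u,\qquad u\in\mathcal N_v.$$
If $u\neq0$, then $\langle u,x\rangle>0$. Hence $J^*\notin\mathcal V$ exactly when $u\ne0$.

Replacing $u$ by $tu$, for $t>0$, gives the ratio $\|x\|/\operatorname{dist}(x,(\mathcal V-v)/t)$. As $t\downarrow0$, the denominator decreases to $\operatorname{dist}(x,\mathcal T_v)$. Moreau's decomposition for the polar cones $\mathcal T_v$ and $\mathcal N_v$ gives
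$$\|x\|^2=\operatorname{dist}(x,\mathcal T_v)^2+\operatorname{dist}(x,\mathcal N_v)^2.$$
It follows that
$$1-\frac1{\rho_\lambda^2}=\sup_{v\in\mathcal V,\ 0\ne u\in\mathcal N_v}\frac{\operatorname{dist}((sI+A)u,\mathcal N_v)^2}{\|(sI+A)u\|^2}.$$
Increasing $s$ adds an element of the convex cone $\mathcal N_v$ to $(sI+A)u$, which cannot increase its distance from that cone. It also increases the denominator, because $\langle u,Au\rangle\ge0$. **q.e.d.**

## 5 Using Weights That Are Not Geometric

One might attribute Corollary 1 simply to the benefit of looking further ahead. This section shows that it depends on the geometric form of the weights.

Let $\nu$ be a probability distribution on the positive integers, with generating function $G_\nu(x)=\sum_{m\ge1}\nu_mx^m$. Giving weight $\nu_m$ to the $m$-step return leads to the equation
$$\Pi\big(I-G_\nu(P)\big)(J^*-J_\nu)=0,\qquad J_\nu\in V.$$
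For nonzero $x\in H$, we have $\|P^mx\|\le\|x\|$ and $P^mx\ne x$, and hence $\langle x,P^mx\rangle<\|x\|^2$. The equation therefore has a unique solution.

Let $\kappa[\nu]$ be the worst-case bias of this solution, defined as in Section 2. We say that $\tilde\nu$ *dominates* $\nu$ if $\kappa[\tilde\nu]\le\kappa[\nu]$ for every chain and basis satisfying Assumptions 1 and 2.

**Theorem 4** *The weighting $\tilde\nu$ dominates $\nu$ if and only if*
$$G_{\tilde\nu}=\frac{(1-\lambda)G_\nu}{1-\lambda G_\nu}\qquad\text{for some }\lambda\in[0,1). \tag{7}$$
*When this condition fails, there is a reversible chain with two basis functions for which $\kappa[\tilde\nu]>\kappa[\nu]$.*

Condition (7) says that a look-ahead drawn from $\tilde\nu$ is the sum of a geometric number of independent look-aheads drawn from $\nu$. Taking $G_\nu(x)=x$ shows that the weightings dominating TD(0) are exactly $\tilde\nu_m=(1-\lambda)\lambda^{m-1}$. Also, no $m$-step method dominates a method with a different number of steps.

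### Proof of Theorem 4

Suppose that Equation (7) holds. The matrix $G_\nu(P)$ defines an irreducible aperiodic chain with invariant distribution $\pi$. For this chain, $\kappa_0=\kappa[\nu]$ and $\kappa_\lambda=\kappa[\tilde\nu]$. Domination follows from Corollary 1.

For the converse, suppose that $\kappa[\tilde\nu]\le\kappa[\nu]$ for all reversible chains with $K=2$. Let $h=1-G_\nu$ and $\tilde h=1-G_{\tilde\nu}$. Both are positive on $(-1,1)$, and both decrease strictly from one to zero on $[0,1]$.

Choose $x_1,x_2,y_1,y_2\in(-1,1)$, and apply Lemma 4 to $C=\operatorname{diag}(x_1,x_2,y_1,y_2)$. Given a $2\times2$ matrix $X$ and $\epsilon>0$, use the subspace
$$V=\{(r,\epsilon X'r)\mid r\in\Re^2\}.$$
Its orthogonal complement in $\Re^4$ consists of the vectors $w=(-\epsilon Xz,z)$. Put $D_x=\operatorname{diag}(h(x_1),h(x_2))$ and $D_y=\operatorname{diag}(h(y_1),h(y_2))$. The bias produced by $w$ under the weighting $\nu$ is $(r,\epsilon X'r)$, where
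$$(D_x+\epsilon^2XD_yX')\,r=\epsilon\,(XD_y-D_xX)\,z.$$
Consequently,
$$\lim_{\epsilon\downarrow0}\frac{\kappa[\nu]}{\epsilon}=\|D_x^{-1}XD_y-X\|=\left\|\left[X_{ij}\Big(\frac{h(y_j)}{h(x_i)}-1\Big)\right]_{ij}\right\|. \tag{8}$$
The same formula holds for $\tilde\nu$, with $\tilde h$ in place of $h$.

For distinct $x,y\in[0,1)$, define the positive number
$$\chi(x,y)=\frac{\tilde h(y)/\tilde h(x)-1}{h(y)/h(x)-1}.$$
Take $x_1,x_2\in(0,1)$, $y_1>\max(x_1,x_2)$, and $y_2=0$. We can choose $X$ so that the matrix on the right side of Equation (8) is the orthogonal matrix
$$Y=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
Our hypothesis then shows that the matrix with entries $\chi(x_i,y_j)Y_{ij}$ has norm at most one. As $y_1\uparrow1$, we have $\chi(x_i,y_1)\to1$, and therefore
$$\left\|\frac1{\sqrt2}\begin{bmatrix}1&\chi(x_1,0)\\1&-\chi(x_2,0)\end{bmatrix}\right\|\le1.$$

The first column of this matrix has length one. The second must then be orthogonal to it, since otherwise the transpose would map the first column to a vector of length greater than one. The second column must also have length at most one. Hence
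$$\chi(x_1,0)=\chi(x_2,0)\in(0,1].$$
Since $x_1$ and $x_2$ were arbitrary, $\chi(x,0)$ is a constant $1-\lambda$ with $\lambda\in[0,1)$. In other words,
$$\frac{G_{\tilde\nu}(x)}{1-G_{\tilde\nu}(x)}=(1-\lambda)\frac{G_\nu(x)}{1-G_\nu(x)},\qquad 0<x<1.$$
Solving for $G_{\tilde\nu}$ gives Equation (7). **q.e.d.**

The failure of domination can be large. In Equation (8), let $X_{11}$ be the only nonzero entry of $X$, and take $y_1=0$ and $x_1<0$. The ratio of the worst-case bias of the two-step method to that of TD(0) tends to $|x_1|/(1+x_1)$, which is unbounded as $x_1\downarrow-1$.

## 6 Conclusion

We have determined, up to uniform approximation, all the ways in which the worst-case bias and the mixing factor can depend on λ. The monotonicity suggested by Tsitsiklis and Van Roy holds for every chain and basis, both for their bound and for the best possible constant. It is one consequence of a concavity law, which also limits how much a larger λ can achieve. Geometric weights are usually chosen because they admit a recursive implementation. Theorem 4 gives an independent reason: no other weighting guarantees a worst-case bias at most that of TD(0).

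We close with some extensions and limitations.

1. Theorem 1(a,b), Corollary 1, and Theorem 3 use only that $P$ acts on a finite-dimensional inner product space, with $\|P\|\le1$ and $P^t\to0$, and with $P=P^*$ in the reversible case. They therefore hold for discounted on-policy TD(λ), on taking $H=\Re^n$, leaving the basis uncentered, and multiplying $P$ by the discount factor. We do not claim the converse for a fixed discount factor.

2. Monotonicity also holds on average. Suppose that the cost is random, with $E[\langle w,u\rangle^2]=\|u\|^2$ for all $u\in W$. For an orthonormal basis $v_1,\ldots,v_K$ of $V$, Lemma 2 gives $E\|b_\lambda\|^2=\sum_k\max_{b\in\mathcal B_\lambda}\langle v_k,b\rangle^2$. This is nonincreasing by Corollary 1(a).

3. In Theorem 1(c), the numbers of states and basis functions may grow as $\epsilon$ decreases. We have not characterized the curves that occur when these numbers are fixed.

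4. Our results concern the limit of the algorithm. With a finite trajectory, the choice of λ must also account for sampling error.
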